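# A short proof of the consistency of sample average approximations of chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Pagnoncelli, Ahmed and Shapiro on the almost sure convergence of the optimal value and optimal solutions of the *Sample Average Approximation* (SAA) of a chance constrained problem. The assumptions are theirs: an iid sample, equal significance levels, a compact decision set, a continuous objective, a Carathéodory constraint function, and an optimal solution that is a limit of strictly feasible points. The proof shows that the empirical frequency of a single event suffices to exclude a whole neighborhood of any nonoptimal point. It needs only the Law of Large Numbers for coin tossing and a finite covering in the manner of Wald. Under the same assumptions it also shows that the probability of an error above a fixed tolerance decays exponentially in the sample size.

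**Key words:** Chance Constraints, Sample Average Approximation, Consistency, Law of Large Numbers

## 1 Introduction

The subject of this paper is the optimization problem

$$\operatorname*{Min}_{x\in X}\ f(x)\quad\text{s.t.}\quad \mathsf{Prob}\{G(x,\xi)\le 0\}\ge 1-\alpha, \tag{1.1}$$

with decision set $X\subset\mathbb R^n$, objective $f:\mathbb R^n\to\mathbb R$ and significance level $\alpha\in(0,1)$. The random vector $\xi$ takes values in $\Xi\subset\mathbb R^d$ and has distribution $P$. Such problems go back to Charnes, Cooper and Symonds [2]. The *Sample Average Approximation* (SAA) replaces the probability in (1.1) by a frequency in a random sample. Luedtke and Ahmed [5] gave finite sample guarantees for it when the significance level is suitably changed.

For an unchanged significance level, the basic result is due to Pagnoncelli, Ahmed and Shapiro [6, Proposition 2] (see also [7] and the book [11]). Suppose that the sample is iid, $X$ is compact, $f$ is continuous, $G$ is a Carathéodory function, and some optimal solution is a limit of strictly feasible points. Then the SAA optimal values and solutions converge almost surely to those of (1.1). The difficulty is that SAA solutions depend on the sample, so the Law of Large Numbers (LLN) cannot be applied at those points.

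The proofs known to us overcome this with a limit theorem for random functions. In [6], the indicator of constraint violation is shown to be a normal integrand by a result from [9]. The epigraphical LLN of Artstein and Wets [1] is then invoked, and the proof ends with separate upper and lower estimates of the optimal value and a subsequence argument. Peña-Ordieres, Luedtke and Wächter [8] treat a smoothed SAA in a similar way with a uniform LLN, assuming that $G(x,\xi)$ has a continuous distribution. Epiconvergence also underlies the results on more general perturbations of $P$ in [3] and [12].

In this paper we prove the theorem of [6] without such a limit theorem. Near an infeasible point, all points violate the constraint on one common event of probability greater than $\alpha$. Near a feasible but nonoptimal point, all points cost more than one fixed strictly feasible point. In either case a single frequency rules out the neighborhood, and finitely many neighborhoods give both conclusions of the theorem at once. The proof uses no epiconvergence, normal integrands, Fatou's lemma or subsequences. It does not even need to know that the true feasible set is closed.

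The device of excluding neighborhoods and passing to a finite subcover is Wald's [13], from his proof of the consistency of maximum likelihood estimators. Bounding a random function from below on small balls is also a standard step in proofs of epigraphical laws (see, e.g., Royset and Wets [10]), and Proposition 1 below is an elementary version of that step for indicators. The comparison with strictly feasible points is taken from [6]. Our contribution is to apply the device directly to the solution set of the constrained problem. This removes both the functional limit theorem and the subsequent passage from functions to minimizers.

Section 2 sets up the problem, and Section 3 contains the whole proof. Section 4, which the proof does not use, derives an exponential bound and recovers the auxiliary result [6, Proposition 1]. Section 5 concludes.

As for notation, $\mathbb D(A,B):=\sup_{x\in A}\operatorname{dist}(x,B)$ is the deviation of $A$ from $B$, and "w.p.1" means with probability one. A statement holds *eventually* if w.p.1 it holds for all $N$ beyond some index, which may depend on the sample. If each of finitely many statements holds eventually, then so does their conjunction.

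## 2 Theoretical background

Throughout, $G:\mathbb R^n\times\Xi\to\mathbb R$ is a *Carathéodory function*: $G(x,\cdot)$ is measurable for each $x$, and $G(\cdot,\xi)$ is continuous for almost all $\xi$. Finitely many joint constraints are covered by taking their maximum. We delete from $\Xi$ a null set, which the sample avoids w.p.1, so that $G(\cdot,\xi)$ is continuous for every $\xi\in\Xi$.

Let $\xi^1,\xi^2,\dots$ be independent and identically distributed (iid) with distribution $P$. For a measurable set $E\subset\Xi$, let $P_N(E)$ be the fraction of $\xi^1,\dots,\xi^N$ lying in $E$. Put

$$p(x):=P\{\xi: G(x,\xi)>0\},\qquad \hat p_N(x):=P_N\{\xi:G(x,\xi)>0\}.$$

The true problem (1.1) and the SAA problem at the same significance level are, respectively,

$$\operatorname*{Min}_{x\in X}\ f(x)\quad\text{s.t.}\quad p(x)\le\alpha, \tag{2.1}$$

$$\operatorname*{Min}_{x\in X}\ f(x)\quad\text{s.t.}\quad \hat p_N(x)\le\alpha. \tag{2.2}$$

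Their optimal values are $\vartheta^*$ and $\hat\vartheta_N$, and their sets of optimal solutions are $S$ and $\hat S_N$.

The only limit theorem used in Section 3 is the strong LLN for Bernoulli trials: for each fixed measurable set $E$,

$$P_N(E)\to P(E)\quad\text{w.p.1}. \tag{2.3}$$

## 3 Consistency of the SAA problem

We first show that nearby points violate the constraint on a common event.

**Proposition 1** *Let $G$ be a Carathéodory function, $y\in\mathbb R^n$ and $t<p(y)$. Then there are an open ball $U$ centered at $y$ and a measurable set $E\subset\Xi$ such that $P(E)>t$ and $G>0$ on $U\times E$.*

**Proof.** Let $U_k$ be the open ball of radius $1/k$ centered at $y$, and let

$$E_k:=\{\xi: G(x,\xi)\ge 1/k\ \text{ for all } x\in U_k\}.$$

By continuity in $x$, it suffices to impose the inequality at the rational points of $U_k$, so $E_k$ is measurable. The sets $E_k$ increase with $k$, and again by continuity their union is $\{\xi:G(y,\xi)>0\}$. Hence $P(E_k)\to p(y)>t$, and we take $U=U_k$ and $E=E_k$ with $k$ large. ∎

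The regularity condition of [6] is the following.

**(A)** Some optimal solution $\bar x$ of (2.1) belongs to the closure of $\{x\in X:p(x)<\alpha\}$.

**Proposition 2** *Let $X$ be compact, $f$ continuous and $G$ a Carathéodory function, and let condition* (A) *hold. Then $\hat S_N$ is eventually nonempty, and w.p.1 $\hat\vartheta_N\to\vartheta^*$ and $\mathbb D(\hat S_N,S)\to0$ as $N\to\infty$.*

**Proof.** By (A) there is $z_0\in X$ with $p(z_0)<\alpha$, and by (2.3) it is eventually feasible for (2.2). The feasible set of (2.2) is compact, because the finitely many inequalities $G(x,\xi^j)>0$ that hold at a point persist near it. So $\hat S_N$ is eventually nonempty.

We claim that *every $y\in X\setminus S$ has an open neighborhood $U$ that is eventually disjoint from $\hat S_N$.* There are two cases.

(i) Suppose $p(y)>\alpha$. Take $U$ and $E$ from Proposition 1 with $t=\alpha$. By (2.3), eventually
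$$\hat p_N(x)\ge P_N(E)>\alpha\quad\text{for all }x\in U,$$
and then no point of $U$ is feasible for (2.2).

(ii) Suppose $p(y)\le\alpha$. Since $y\notin S$, we have $f(y)>f(\bar x)$. By (A) and the continuity of $f$, there is $z\in X$ with $p(z)<\alpha$ and $f(z)<f(y)$. Take $U:=\{x:f(x)>f(z)\}$. By (2.3), $z$ is eventually feasible for (2.2), and then no point of $U$ is optimal for (2.2).

This proves the claim. Now fix $\varepsilon>0$. The set

$$K:=\{x\in X:\ \operatorname{dist}(x,S)+|f(x)-\vartheta^*|\ge\varepsilon\}$$

is compact and disjoint from $S$, so finitely many of these neighborhoods cover it. Thus eventually $\hat S_N$ is nonempty and disjoint from $K$. Since $f=\hat\vartheta_N$ on $\hat S_N$, it follows that eventually

$$\mathbb D(\hat S_N,S)+|\hat\vartheta_N-\vartheta^*|\le\varepsilon. \tag{3.1}$$

Taking $\varepsilon=1,1/2,1/3,\dots$ completes the proof. ∎

Proposition 2 is [6, Proposition 2] with no added hypothesis. In particular, nothing is assumed to be convex, $p$ may be discontinuous, and $G(x,\xi)=0$ may have positive probability.

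## 4 Further convergence results

### 4.1 An exponential bound

For a given $\varepsilon$, the proof above looks at the sample only through finitely many frequencies. This yields a rate with no further assumptions. We use Hoeffding's inequality [4] in the following form: for an iid sample, a measurable set $E$ and $\delta>0$,

$$\mathsf{Prob}\{P_N(E)\le P(E)-\delta\}\le e^{-2\delta^2N}. \tag{4.1}$$

Combining such a bound with a union bound over a finite set is familiar from [5].

**Proposition 3** *Under the assumptions of Proposition 2, for every $\varepsilon>0$ there are constants $M<\infty$ and $\delta>0$, depending on $\varepsilon$ and the problem, with the following property. For every $N$, on an event of probability at least $1-Me^{-2\delta^2N}$, the set $\hat S_N$ is nonempty and (3.1) holds.*

**Proof.** Fix the finite cover of $K$ from the proof of Proposition 2; it does not depend on the sample. To each member of the cover attach a pair $(A,t)$, namely $(E,\alpha)$ in case (i) and $(\{\xi:G(z,\xi)\le0\},\,1-\alpha)$ in case (ii). Add one more pair of the second kind for $z_0$. This gives pairs $(A_i,t_i)$, $i=1,\dots,M$, with $P(A_i)>t_i$.

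That proof shows that $\hat S_N\ne\emptyset$ and (3.1) hold whenever $P_N(A_i)>t_i$ for all $i$. Put $\delta:=\min_i\,[P(A_i)-t_i]$. By (4.1), each of these $M$ inequalities fails with probability at most $e^{-2\delta^2N}$. ∎

### 4.2 Epiconvergence and uniform convergence

The auxiliary result [6, Proposition 1] was not needed above, but it too follows from Proposition 1 and (2.3). Recall that $\hat p_N$ *epiconverges* to $p$ if, for every $x\in\mathbb R^n$, we have $\liminf\hat p_N(x_N)\ge p(x)$ for all sequences $x_N\to x$, and $\limsup\hat p_N(x_N)\le p(x)$ for at least one of them.

**Proposition 4** *Let $G$ be a Carathéodory function.*

(a) *The functions $p$ and $\hat p_N$ are lower semicontinuous, and w.p.1 $\hat p_N$ epiconverges to $p$.*

(b) *If moreover $P\{\xi:G(y,\xi)=0\}=0$ for every $y\in X$, then $p$ is continuous at every point of $X$, and $\sup_{x\in C}|\hat p_N(x)-p(x)|\to0$ w.p.1 for every compact $C\subset X$.*

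**Proof.** (a) In Proposition 1 we have $p\ge P(E)>t$ on $U$, so $p$ is lower semicontinuous. The same argument with $P_N$ in place of $P$ applies to $\hat p_N$.

For each rational $t$, the balls given by Proposition 1 cover $\{y:p(y)>t\}$. Keep a countable subcover and the corresponding sets $E$. Choose also a countable set $D\subset\mathbb R^n$ such that $\{(z,p(z)):z\in D\}$ is dense in the graph of $p$. By (2.3), w.p.1 we have $P_N(E)\to P(E)$ for all the retained sets $E$, and $\hat p_N(z)\to p(z)$ for all $z\in D$. Fix such a sample and a point $x$.

Let $x_N\to x$, and let $t<p(x)$ be rational. One of the balls retained for $t$ contains $x$, and hence contains $x_N$ for large $N$. For the corresponding set $E$ we get $\liminf\hat p_N(x_N)\ge P(E)>t$. Letting $t\uparrow p(x)$ gives the first condition.

For the second, take $z_i\in D$ with $z_i\to x$ and $p(z_i)\to p(x)$. Choose $N_1<N_2<\cdots$ such that $|\hat p_N(z_i)-p(z_i)|<1/i$ for $N\ge N_i$, and set $x_N:=z_i$ for $N_i\le N<N_{i+1}$. Then $x_N\to x$ and $\hat p_N(x_N)\to p(x)$.

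(b) Fix $y\in X$ and $\varepsilon>0$. Since $P\{\xi:G(y,\xi)<0\}=1-p(y)$, Proposition 1 applied to $G$ and to $-G$ gives an open ball $U$ centered at $y$ and measurable sets $E,E'$ such that, for all $x\in U$,

$$p(y)-\varepsilon<P(E)\le p(x)\le1-P(E')<p(y)+\varepsilon,$$

$$P_N(E)\le\hat p_N(x)\le1-P_N(E').$$

The first line shows that $p$ is continuous at $y$. The two lines and (2.3) show that eventually $\sup_{x\in U}|\hat p_N(x)-p(x)|\le2\varepsilon$. Cover $C$ by finitely many such balls and take $\varepsilon=1,1/2,1/3,\dots$. ∎

## 5 Conclusions

Under the assumptions of [6], any prescribed accuracy of the SAA optimal value and solutions is guaranteed by finitely many strict inequalities on the frequencies of fixed events. Consistency therefore follows from the LLN for Bernoulli trials, and an exponential bound follows from Hoeffding's inequality. The constants in that bound come from a compactness argument and are not explicit. Turning it into a sample size estimate would require quantitative information on the problem, such as a quantitative form of condition (A).
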